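# On one-pass accelerated stochastic gradient with a distribution-free convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an accelerated stochastic approximation algorithm for least-square regression and logistic regression without strong convexity. It reads each observation once, spends $O(d)$ operations on it, and stores a constant number of vectors. Its output is the average of two predictions. For logistic regression with inputs of norm at most $R$, the expected excess risk over all parameters of norm at most $B$ is
$$O\Big(\frac{d+BR\sqrt d\,\log n}{n}\Big),$$
with no other condition on the distribution. Known fast rates at this computational cost contain constants that can be exponential in $BR$. For large $BR$, the bound also improves the rates $(d+B^2R^2)/n$ and $\widetilde O(dBR/n)$ of estimators that store the sample or a $d\times d$ matrix. The same rate holds for least squares with bounded responses, with no condition on the residual covariance or the kurtosis.

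**Keywords:** least-square regression, logistic regression, accelerated stochastic approximation, improper learning, convergence rate

**MSC 2020:** 62L20, 68Q32, 90C25

## 1 Introduction

Stochastic approximation (SA) [1,2] learns from a stream while storing only a few vectors. For general convex losses its rate is $O(1/\sqrt n)$. Bach and Moulines [3] obtained $O(1/n)$ for least-square and logistic regression without strong convexity, under conditions on the residual covariance, on fourth moments and on the curvature at the optimum. Accelerated methods [4–6] reduce the dependence on the initial error when a statistical condition number is bounded.

Zha, Zhang and Cheng [7] asked whether an accelerated method can reach $O(1/n)$ under fewer conditions. They state the bound
$$\frac{M^2\|\theta_0-\theta^*\|^2+\sigma^2}{M(n+1)},\tag{1}$$
where $M$ and $\sigma^2$ bound the second moments of the input and of the residual $(y-\langle\theta^*,x\rangle)x$. Their analysis uses the exact gradient of the risk, and their update contains an average of residuals at the unknown minimizer $\theta^*$. No method that sees only the data can satisfy (1) in general, as we show in Section 4.1.

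Logistic regression has a further obstacle. A method that returns a single parameter cannot have a distribution-free rate $\mathrm{poly}(BR)/n$ [8]. Improper predictors, which may lie outside the model, avoid this lower bound [9–13]. The known ones store a matrix or the whole sample.

This article gives a data-driven form of the two theorems of [7] and accelerates the term that comes from the initial error. For logistic regression, every $\gamma>0$ and every comparator $u$, we prove the excess risk bound
$$\frac Cn\Big(d+\gamma R^2d\log^2n+\frac{\|u\|^2}{\gamma}\Big).$$
The parameter $\gamma$ acts as a stepsize. In [3,7] the stepsize is at most of order $1/R^2$, which produces the term $R^2\|u\|^2/n$. Here $\gamma$ is unrestricted, and its best value makes the bound linear in $R\|u\|$.

The algorithm is a momentum method that accepts a stochastic gradient slightly more often when it opposes the current motion. With a suitable acceptance probability, the energy created by gradient noise is bounded by a change of entropy. It therefore does not accumulate with the number of steps.

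Section 2 presents the algorithm and its analysis for least-square regression. Section 3 treats logistic regression. Section 4 compares the results with earlier work and credits the ideas used. Section 5 concludes.

Throughout, $n\ge3$, and $C$ denotes an absolute constant that may change from line to line. We write $P$ for expectation over a fresh observation $z=(x,y)$, with everything else held fixed.

## 2 The accelerated one-pass algorithm for least-square regression

We work under the following assumptions:

(a) The observations $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$ are independent and identically distributed.

(b) $\|x\|\le R$ and $|y|\le Y$ almost surely.

The risk of a predictor $\phi$ is $\mathcal R(\phi)=\frac12P(\phi(x)-y)^2$, and $\mathcal R(u)$ is the risk of $x\mapsto\langle u,x\rangle$. Let $[t]$ be the projection of $t$ onto $[-Y,Y]$. The algorithm returns a pair $(a,b)$ and predicts with
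$$\phi_{a,b}(x)=\tfrac12\big([\langle a,x\rangle]+[\langle b,x\rangle]\big).$$
Put $L(a,b)=\mathcal R(\phi_{a,b})/Y^2$. For $t=\langle\theta,x\rangle$, define
$$\ell_z(\theta)=\frac{([t]-y)^2}{2Y^2}+\frac{([t]-y)(t-[t])}{Y^2},\qquad f(\theta)=P\ell_z(\theta).\tag{2}$$
Expanding $(t-y)^2$ shows that $Y^2f(u)\le\mathcal R(u)$.

Let $\psi(t)=\sup_{|s|\le1}(st-s^2/2)$ be the Huber function. It is even, $1$-Lipschitz and at most $t^2/2$. The analysis uses only two properties of the problem.

**(P1)** Each $\ell_z$ is nonnegative, convex and continuously differentiable, with $\|\nabla\ell_z\|\le G$. Moreover, $f(0)\le d$.

**(P2)** With $J(a,b)=P\psi(\ell_z(a)-\ell_z(b))$,
$$0\le L(a,b)\le\tfrac12\big(f(a)+f(b)\big)-\tfrac1{16}J(a,b).$$

For the loss (2) we have $\nabla\ell_z=([t]-y)x/Y^2$, so (P1) holds with $G=2R/Y$. To check (P2), let $o_a,o_b\ge0$ be the second terms of (2) at $a$ and $b$, and let $\delta=([\langle a,x\rangle]-[\langle b,x\rangle])/Y$. Then
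$$\frac{\ell_z(a)+\ell_z(b)}2-\frac{(\phi_{a,b}(x)-y)^2}{2Y^2}=\frac{\delta^2}8+\frac{o_a+o_b}2 .$$
The first terms of (2) at $a$ and $b$ differ by at most $2|\delta|$. Hence $\psi(\ell_z(a)-\ell_z(b))\le2\delta^2+o_a+o_b$, and (P2) follows.

To define the algorithm, set
$$\nu=\frac1{16\log n},\qquad\kappa=\frac{\nu}{128G^2},\qquad\varphi(t)=\nu\log\big(1+e^{(t-1/8)/\nu}\big),$$
$$\beta(t)=\varphi(t)-\varphi(-t),\qquad\chi(t)=t-\beta(t),\qquad r(t)=1+\chi(t).$$
The function $\chi$ is odd, and
$$\chi(t)=\nu\log\frac{e^{t/\nu}+e^{-1/(8\nu)}}{1+e^{t/\nu}e^{-1/(8\nu)}}.$$
It therefore increases from $-1/8$ to $1/8$, and $7/8\le r\le9/8$.

Fix $\gamma>0$. An *epoch* has an anchor $a\in\mathbb R^d$ and a real length $m\in[1,n/72]$. With $h=\gamma/m$ and $\lambda=8/(\gamma m)$, it proceeds as follows. All random draws are independent.

(i) Read $\lceil m\rceil$ observations, and let $\bar\xi$ be the average of their gradients $\nabla\ell_z(a)$.

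(ii) Draw standard Gaussian vectors $Z_1,Z_2\in\mathbb R^d$, and a time $S$ with density $2(m-t)/m^2$ on $[0,m]$. Start from
$$\theta_0=a+\frac{hG}2Z_1,\qquad p_0=\frac GmZ_2 .$$

(iii) Between the rings of a Poisson clock of rate $2$, follow
$$\dot\theta=hp,\qquad\dot p=-\tfrac12(\bar\xi+\lambda\theta).\tag{3}$$
At each ring, read a new observation $z$, draw $w\sim\mathrm{Exp}(1)$, and compute $g_z(\theta)=\nabla\ell_z(\theta)-\nabla\ell_z(a)$. Make the jump
$$p\leftarrow p-w\,g_z(\theta)\quad\text{with probability}\quad\tfrac12\,r\big(\kappa\langle g_z(\theta),p\rangle\big).\tag{4}$$

(iv) Stop at time $S$ and return $b=\theta_S$.

Equation (3) needs no discretization. In the coordinate $q=2(\theta+\bar\xi/\lambda)/\gamma$, its flow over a time $t$ is the rotation
$$q+ip\mapsto e^{-2it/m}(q+ip).\tag{5}$$

The full algorithm chains epochs of lengths $m_s=(9/8)^{s-1}$. Let $K$ be the largest index with $m_K\le n/72$. Put $a_0=0$. For $1\le s\le K$, let $a_s$ be the output of an epoch with anchor $a_{s-1}$ and length $m_s$. Put $a_{K+1}=a_K$.

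Let $\Gamma_s=(5/4)^s$. Draw $I\in\{1,\dots,K+1\}$ in advance, with probabilities proportional to
$$\Gamma_1,\ \dots,\ \Gamma_K,\ 5\Gamma_{K+1}.$$
The output is $(\hat a,\hat b)=(a_{I-1},a_I)$. If $n<72$, or if more than $n$ observations are requested, the output is $(0,0)$.

The algorithm stores a constant number of vectors. Each observation costs at most two gradients and $O(d)$ operations on real numbers.

We need three lemmas. In Lemmas 1 and 3 the anchor is fixed, and we let the process run on all of $[0,m]$, independently of $S$. The flow (5) is an isometry and each jump has size at most $2Gw$, so the state has finite moments of every order. We write
$$D_z(\theta,\theta')=\ell_z(\theta)-\ell_z(\theta')-\langle\nabla\ell_z(\theta'),\theta-\theta'\rangle\ge0,\qquad D=PD_z .$$

The first lemma bounds the energy created by the jumps.

**Lemma 1.** *Assume (P1). Let*
$$V(\theta)=D(\theta,a)+\tfrac12\langle\bar\xi,\theta-a\rangle+\tfrac\lambda4\|\theta\|^2,\qquad H_t=\tfrac h2\|p_t\|^2+V(\theta_t).$$
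*Conditionally on $\bar\xi$, for every $t\in[0,m]$,*
$$\mathbb EH_t\le V(a)+ChG^2d\log^2n .$$

**Proof.** Put $v_z=\kappa\langle g_z(\theta),p\rangle$ and $\varepsilon_z=\kappa\|g_z(\theta)\|^2$, so that $\varepsilon_z\le\nu/32$. Index the accepted jumps in $[0,t]$ chronologically. Let $(z_i,w_i)$ be their marks, and let $v_i,\varepsilon_i$ be the values of $v_{z_i},\varepsilon_{z_i}$ just before jump $i$.

Along (3), $\dot H=(h/\kappa)Pv_z$. At jump $i$, $H$ changes by $-(h/\kappa)\int_0^{w_i}(v_i-\varepsilon_is)\,ds$. For a function $F$, define
$$A^F=\int_0^tPF(v_z)\,dt'-\sum_i\int_0^{w_i}F(v_i-\varepsilon_is)\,ds,$$
where the first integral is taken along the trajectory. Since $\beta+\chi$ is the identity,
$$\frac\kappa h(H_t-H_0)=A^\beta+A^\chi.\tag{6}$$

*Step 1: the term $A^\beta$.* The accepted jumps have intensity $r(v_z)\,dt'\,P(dz)\,e^{-w}dw$. By the compensation formula,
$$\mathbb EA^\beta=\mathbb E\int_0^tP\Big[\beta(v_z)-r(v_z)\int_0^\infty e^{-s}\beta(v_z-\varepsilon_zs)\,ds\Big]dt'.$$
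Let $\delta=1/32$. Because $0<\varphi'\le\varphi/\nu$, we have
$$\varphi(v-\varepsilon_zs)\ge e^{-\delta s}\varphi(v),\qquad\varphi(-v+\varepsilon_zs)\le e^{\delta s}\varphi(-v).$$
So the bracket, at $v=v_z$, is at most
$$\frac{\varphi(v)(\delta-\chi(v))}{1+\delta}+\frac{\varphi(-v)(\delta-\chi(-v))}{1-\delta}.$$

For $s\le1/16$ we have $\varphi(s)\le\nu e^{-1/(16\nu)}=\nu/n$ and $\delta-\chi(s)\le1/4$. For $s\ge1/16$ we have $\chi(s)\ge\chi(1/16)\ge1/16-\nu/n\ge\delta$. In both cases $\varphi(s)(\delta-\chi(s))\le\nu/(4n)$. The bracket is therefore at most $1/n$, and
$$\mathbb EA^\beta\le1.\tag{7}$$

*Step 2: an identity for $A^\chi$.* Write the state as $X=(q,p)\in\mathbb R^{2d}$. The initial state is Gaussian with covariance $(G/m)^2\mathrm{Id}$. Let $\rho_0$ be its density. We claim that, for every probability density $\rho_1$ on $\mathbb R^{2d}$,
$$\mathbb E\Big[e^{A^\chi}\,\frac{\rho_1(X_t)}{\rho_0(X_0)}\Big]=1.\tag{8}$$

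Let $Q$ be the law under which the jump times and marks form a Poisson process of intensity $dt'\,P(dz)\,e^{-w}dw$, independent of $X_0$. We use the likelihood formula for marked point processes [14, Chapter VIII]. If a finite Poisson intensity is multiplied by a bounded positive predictable factor $r$, the new law has density $\prod_ir_i\cdot\exp(-\int(r-1))$, where the integral is taken against the original intensity. Thus the true law has density
$$\prod_ir(v_i)\cdot\exp\Big(-\int_0^tP\chi(v_z)\,dt'\Big)$$
with respect to $Q$. The product of this density and $e^{A^\chi}$ is
$$\Pi=\prod_ir(v_i^++\varepsilon_iw_i)\exp\Big(-\int_0^{w_i}\chi(v_i^++\varepsilon_is)\,ds\Big),$$
where $v_i^+=v_i-\varepsilon_iw_i$ is the value of $v_{z_i}$ just after jump $i$.

For fixed jump times and marks, the map $X_0\mapsto X_t$ is a composition of rotations and shears. It is therefore a bijection that preserves Lebesgue measure. Changing variables, the left side of (8) equals
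$$\int\rho_1(X)\,\mathbb E_Q\Pi^X\,dX,$$
where $\Pi^X$ is computed along the trajectory reconstructed backward from $X_t=X$.

Fix $X$, the jump times and the $z_i$. Then $v_i^+$ and $\varepsilon_i$ depend only on the $w_j$ with $j>i$. Integrating the $i$th factor against $e^{-w_i}dw_i$ gives
$$\int_0^\infty r(v_i^++\varepsilon_iw)\exp\Big(-\int_0^wr(v_i^++\varepsilon_is)\,ds\Big)dw=1,$$
because $r\ge7/8$. Integrating $w_1,w_2,\dots$ in this order yields $\mathbb E_Q\Pi^X=1$. This proves (8).

*Step 3: the entropy bound.* Let $\bar X_t$ be the image of $\mathbb EX_0$ under (5). Then
$$\|X_t-\bar X_t\|\le\|X_0-\mathbb EX_0\|+2G\sum_iw_i .$$
The sum is at most the sum of $w$ over all rings in $[0,t]$, whose second moment is $4t+4t^2\le8m^2$. Hence
$$\mathbb E\|X_t-\bar X_t\|^2\le4dG^2/m^2+64G^2m^2 .$$
Take $\rho_1$ to be the isotropic Gaussian density with mean $\bar X_t$ and total variance $\mathbb E\|X_t-\bar X_t\|^2$. Jensen's inequality applied to (8) gives
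$$\mathbb EA^\chi\le\mathbb E\log\frac{\rho_0(X_0)}{\rho_1(X_t)}=d\log\frac{\mathbb E\|X_t-\bar X_t\|^2}{2dG^2/m^2}\le d\log(2+32m^4)\le4d\log n.\tag{9}$$

Finally, $\theta_0-a$ is centered and $f$ is $G$-Lipschitz, so
$$\mathbb EH_0-V(a)=\frac{hG^2d}{m^2}+\mathbb Ef(\theta_0)-f(a)\le2hG^2d .$$
Combining this with (6), (7), (9) and $1/\kappa=2048G^2\log n$ proves the lemma. □

The second lemma controls the error of the average $\bar\xi$.

**Lemma 2.** *Let $g(z)\in\mathbb R^d$ satisfy $\|g(z)\|\le G$, and let $\zeta=\frac1k\sum_{i=1}^kg(z_i)-Pg$ with $1\le k\le n$. Put $c=1/128$. For every $\lambda>0$ and every square-integrable random vector $\Delta$, which may depend on the sample,*
$$\mathbb E\langle\zeta,\Delta\rangle\le c\,\mathbb E\big[P\psi(\langle g,\Delta\rangle)+\lambda\|\Delta\|^2\big]+C\Big(\frac dk+\frac{G^2d\log n}{\lambda k^2}\Big).$$

**Proof.** Set $\tau=c^2k/(8\log n)$. There is a positive definite matrix $\Sigma$ such that
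$$\Sigma=\lambda\,\mathrm{Id}+P[\omega gg^T],\qquad\omega(z)=\big(1+g(z)^T\Sigma^{-1}g(z)/\tau\big)^{-1}.$$
Indeed, the right side is a continuous, bounded and order-preserving function of $\Sigma$, so its iterates from $\lambda\,\mathrm{Id}$ increase to a fixed point. By construction,
$$\omega\,g^T\Sigma^{-1}g=\tau(1-\omega)\le\tau,\qquad P[\omega\,g^T\Sigma^{-1}g]\le d.\tag{10}$$

Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ and $\zeta_2$ are the centered sample averages of $\omega g$ and $(1-\omega)g$. Put $\eta=\Sigma^{-1}\zeta_1$ and $U(z)=\omega(z)\langle g(z),\eta\rangle$. Then $\zeta_1=P[Ug]+\lambda\eta$, and (10) gives
$$\mathbb E\big[PU^2+\lambda\|\eta\|^2\big]\le\mathbb E\,\zeta_1^T\Sigma^{-1}\zeta_1\le\frac dk,\qquad\mathbb E\|\zeta_2\|^2\le\frac{G^2d}{\tau k}.\tag{11}$$

For fixed $z$, $U(z)$ is the centered average of the variables $\omega(z)\omega(z_i)g(z)^T\Sigma^{-1}g(z_i)$. By (10) and $P[\omega^2gg^T]\preccurlyeq\Sigma$, their absolute values and their second moments are at most $\tau$. For $t\ge c$, Bernstein's inequality gives
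$$\Pr(|U(z)|\ge t)\le2\exp\Big(-\frac{kt^2}{2\tau+4\tau t/3}\Big)\le2\exp\Big(-\frac{ckt}{4\tau}\Big)=2n^{-2t/c}.$$
Integrating this tail, we obtain
$$\mathbb E(|U(z)|-c)_+^2\le n^{-2}.\tag{12}$$

Clipping $U$ to $[-c,c]$ and using the definition of $\psi$ shows that
$$Ut\le c\,\psi(t)+\frac{U^2}{2c}+(|U|-c)_+|t|\qquad(t\in\mathbb R).$$
Apply this with $t=\langle g,\Delta\rangle$ in the identity $\langle\zeta,\Delta\rangle=P[U\langle g,\Delta\rangle]+\lambda\langle\eta,\Delta\rangle+\langle\zeta_2,\Delta\rangle$. Young's inequality then gives
$$\langle\zeta,\Delta\rangle\le cP\psi(\langle g,\Delta\rangle)+c\lambda\|\Delta\|^2+\frac{PU^2+\lambda\|\eta\|^2}{2c}+\frac{\|\zeta_2\|^2+G^2P(|U|-c)_+^2}{c\lambda}.$$
Take expectations and use (11) and (12). □

Now fix a comparator $u\in\mathbb R^d$, and put
$$e(\theta)=f(\theta)-f(u),\qquad\mathcal E=d+\gamma G^2d\log^2n+\frac{\|u\|^2}\gamma,$$
$$N_\lambda(\theta)=\tfrac78D(u,\theta)+\tfrac{3\lambda}4\|\theta\|^2+\tfrac\lambda4\|\theta-u\|^2\ge0 .$$
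The third lemma measures the progress of one epoch.

**Lemma 3.** *Assume (P1). The output $b$ of an epoch with anchor $a$ and length $m$ satisfies*
$$\mathbb E\Big[\tfrac32e(b)+\tfrac{31}{32}N_\lambda(b)\Big]\le e(a)+\tfrac34N_\lambda(a)+\tfrac3{256}\mathbb EJ(a,b)+\frac{C\mathcal E}m .$$

**Proof.** Let $\zeta=\bar\xi-\nabla f(a)$ and $\Phi(t)=\frac12\mathbb E\|\theta_t-u\|^2$. Then $\Phi'(t)=h\,\mathbb E\langle p_t,\theta_t-u\rangle$ and $\Phi'(0)=0$. By (3), (4) and the compensation formula,
$$\Phi''(t)=h\,\mathbb E\big[h\|p_t\|^2-W_t\big],$$
where
$$W_t=\tfrac12\langle\bar\xi+\lambda\theta_t,\theta_t-u\rangle+P\big[r(v_z)\langle g_z(\theta_t),\theta_t-u\rangle\big].$$
Taylor's formula and the density of $S$ give $\frac{m^2}2\mathbb E\Phi''(S)=\Phi(m)-\Phi(0)\ge-\Phi(0)$. Since $1/(hm^2)=\lambda/8$, it follows that
$$\mathbb EW_S\le h\,\mathbb E\|p_S\|^2+\tfrac\lambda8\|a-u\|^2+hG^2d.\tag{13}$$

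To bound $W_S$ from below, we use the identities
$$\langle g_z(b),b-u\rangle=D_z(b,a)+D_z(u,b)-D_z(u,a),$$
$$\langle\nabla f(a),b-u\rangle=e(b)-D(b,a)+D(u,a).$$
Since $D_z\ge0$ and $7/8\le r\le9/8$, they imply
$$\begin{aligned}W_S\ge{}&\tfrac12e(b)+\tfrac38D(b,a)+\tfrac78D(u,b)-\tfrac58D(u,a)\\&+\tfrac12\langle\zeta,b-u\rangle+\tfrac\lambda4\big(\|b\|^2+\|b-u\|^2-\|u\|^2\big).\end{aligned}\tag{14}$$

Lemma 1, multiplied by two and averaged over $\bar\xi$ and $S$, reads
$$\mathbb E\Big[h\|p_S\|^2+D(b,a)+e(b)-e(a)+\langle\zeta,b-a\rangle+\tfrac\lambda2\big(\|b\|^2-\|a\|^2\big)\Big]\le ChG^2d\log^2n.\tag{15}$$
Combine (13)–(15), and note that $\mathbb E\langle\zeta,a-u\rangle=0$. The terms in $\|p_S\|^2$ cancel, leaving
$$\mathbb E\Big[\tfrac32e(b)+N_\lambda(b)+\tfrac{11}8D(b,a)\Big]\le e(a)+\tfrac57N_\lambda(a)+\tfrac32\mathbb E\langle\zeta,a-b\rangle+\frac{C\mathcal E}m.\tag{16}$$

Apply Lemma 2 with $g(z)=\nabla\ell_z(a)$, $k=\lceil m\rceil$ and $\Delta=a-b$. Since $\psi$ is $1$-Lipschitz,
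$$P\psi(\langle\nabla\ell_z(a),a-b\rangle)\le J(a,b)+D(b,a).$$
Also $\lambda\|a-b\|^2\le\frac83(N_\lambda(a)+N_\lambda(b))$ and $1/(\lambda k^2)\le\gamma/(8m)$. Therefore
$$\tfrac32\mathbb E\langle\zeta,a-b\rangle\le\tfrac3{256}\mathbb E\big[J(a,b)+D(b,a)\big]+\tfrac1{32}\mathbb E\big[N_\lambda(a)+N_\lambda(b)\big]+\frac{C\mathcal E}m .$$
Substitute this in (16), and use $\frac57+\frac1{32}\le\frac34$. □

We can now state the convergence rate. The term $J$ in Lemma 3 will be cancelled by the gain from averaging two predictions.

**Theorem 1.** *Let the observations be independent and identically distributed, and assume (P1) and (P2). For every $\gamma>0$ and $u\in\mathbb R^d$,*
$$\mathbb EL(\hat a,\hat b)-f(u)\le\frac Cn\Big(d+\gamma G^2d\log^2n+\frac{\|u\|^2}\gamma\Big).\tag{17}$$
*In particular, under (a) and (b),*
$$\mathbb E\mathcal R(\phi_{\hat a,\hat b})-\mathcal R(u)\le\frac Cn\Big(Y^2d+\gamma R^2d\log^2n+\frac{Y^2\|u\|^2}\gamma\Big).$$

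**Proof.** We have $L(0,0)-f(u)\le e(0)\le G\|u\|\le\mathcal E$, which settles the case $n<72$.

Let $n\ge72$, and first ignore the limit on the number of observations. Put $\lambda_s=8/(\gamma m_s)$ and
$$e_s=\mathbb Ee(a_s),\qquad J_s=\mathbb EJ(a_{s-1},a_s),\qquad N_s=\mathbb EN_{\lambda_s}(a_s),\qquad N_0=N_{\lambda_1}(0).$$
Then $N_0\le\frac74G\|u\|+2\|u\|^2/\gamma\le4\mathcal E$. The sequence $\lambda_s$ decreases, so Lemma 3, applied conditionally on the earlier epochs, gives
$$\tfrac32e_s-e_{s-1}+\tfrac{31}{32}N_s-\tfrac34N_{s-1}\le\tfrac3{256}J_s+\frac{C\mathcal E}{m_s}.$$

Multiply by $\Gamma_s$ and sum over $1\le s\le K$. Each $N_s$ with $s\ge1$ receives a nonnegative coefficient, because $\frac54\cdot\frac34\le\frac{31}{32}$. Moreover, $\sum_{s\le K}\Gamma_s/m_s\le10\Gamma_K/m_K$ and $\Gamma_K\ge m_K$. Hence
$$\sum_{s=1}^K\Gamma_s\big(\tfrac32e_s-e_{s-1}\big)\le\tfrac3{256}\sum_{s=1}^K\Gamma_sJ_s+\frac{C\mathcal E\,\Gamma_K}{m_K}.\tag{18}$$

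Let $\Gamma=\sum_{s\le K}\Gamma_s+5\Gamma_{K+1}$. By (P2),
$$\begin{aligned}\Gamma\big(\mathbb EL(a_{I-1},a_I)-f(u)\big)&\le\sum_{s=1}^K\Gamma_s\Big(\frac{e_{s-1}+e_s}2-\frac{J_s}{16}\Big)+5\Gamma_{K+1}e_K\\&=\frac92\sum_{s=1}^K\Gamma_s\big(\tfrac32e_s-e_{s-1}\big)+5\Gamma_1e_0-\frac1{16}\sum_{s=1}^K\Gamma_sJ_s .\end{aligned}$$
The equality follows by comparing the coefficients of each $e_s$, so it does not depend on their signs. Insert (18). Since $\frac92\cdot\frac3{256}<\frac1{16}$, the terms $J_s$ can be dropped. As $\Gamma\ge\Gamma_K$ and $m_K>n/81$, we obtain
$$\mathbb EL(a_{I-1},a_I)-f(u)\le C\mathcal E/n .$$

It remains to enforce the limit of $n$ observations. We have $\sum_{s\le K}m_s\le9m_K\le n/8$, so step (i) uses at most $n/4$ observations in total. The number used in step (iii) is at most a Poisson variable of mean at most $n/4$. By Chebyshev's inequality, the limit is exceeded with probability at most $1/n$. Since $L\ge0$ and $L(0,0)\le d$, returning $(0,0)$ on that event adds at most $d/n$.

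This proves (17). The second bound follows from $G=2R/Y$ and $Y^2f(u)\le\mathcal R(u)$. □

A particular choice of $\gamma$ gives the accelerated rate.

**Corollary 1.** *Assume (a) and (b), let $B>0$, and set $\gamma=YB/(R\sqrt d\log n)$. Then*
$$\mathbb E\mathcal R(\phi_{\hat a,\hat b})-\min_{\|u\|\le B}\mathcal R(u)\le C\,\frac{Y^2d+YBR\sqrt d\,\log n}n .$$

**Proof.** For $\|u\|\le B$, each of the last two terms in the second bound of Theorem 1 is at most $YBR\sqrt d\log n$. □

## 3 The accelerated one-pass algorithm for logistic regression

The assumptions are now the following:

(B1) The observations $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ are independent and identically distributed.

(B2) $\|x\|\le R$ almost surely.

The logistic model need not be correct, and its risk need not have a minimizer. Put
$$\pi_\theta(y\mid x)=\frac1{1+e^{-y\langle\theta,x\rangle}},\qquad\ell_z(\theta)=-\log\pi_\theta(y\mid x).$$
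The risk of a conditional distribution $\pi$ is $l(\pi)=-P\log\pi(y\mid x)$. Run the algorithm of Section 2 with this loss and $G=R$, and predict with
$$\hat\pi=\tfrac12(\pi_{\hat a}+\pi_{\hat b}).$$

**Theorem 2.** *Assume (B1) and (B2). For every $\gamma>0$ and $u\in\mathbb R^d$,*
$$\mathbb E\,l(\hat\pi)-l(\pi_u)\le\frac Cn\Big(d+\gamma R^2d\log^2n+\frac{\|u\|^2}\gamma\Big).$$

**Proof.** Property (P1) holds with $G=R$ and $f(0)=\log2$. Let $L(a,b)=l(\frac12(\pi_a+\pi_b))\ge0$. For every $z$,
$$-\log\frac{e^{-\ell_z(a)}+e^{-\ell_z(b)}}2=\frac{\ell_z(a)+\ell_z(b)}2-\log\cosh\frac{\ell_z(a)-\ell_z(b)}2 .$$
For $t\ge0$, the derivative of $\log\cosh(t/2)$ satisfies
$$\tfrac12\tanh(t/2)\ge\tfrac12\tanh(1/2)\min(t,1)\ge\tfrac15\psi'(t).$$
Thus $\log\cosh(t/2)\ge\psi(t)/5$ for all real $t$, and (P2) holds. The result is now (17). □

We next choose $\gamma$. We also treat inputs that have only a second moment, as in [7].

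**Corollary 2.** *Assume (B1), and let $B>0$.*

*(i) Under (B2), the choice $\gamma=B/(R\sqrt d\log n)$ gives*
$$\mathbb E\,l(\hat\pi)-\min_{\|u\|\le B}l(\pi_u)\le C\,\frac{d+BR\sqrt d\,\log n}n.\tag{19}$$

*(ii) Suppose only that $\mathbb E\|x\|^2\le M$. Set $R^3=Mn/(B\sqrt d\log n)$, and replace $x$ by $x\mathbf 1_{\{\|x\|\le R\}}$ in training and in prediction. The same choice of $\gamma$ gives*
$$\mathbb E\,l(\hat\pi)-\min_{\|u\|\le B}l(\pi_u)\le C\Big[\frac dn+\Big(\frac{MB^2d\log^2n}{n^2}\Big)^{1/3}\Big].$$

**Proof.** Part (i) follows by substitution in Theorem 2. In part (ii), truncation raises the risk of any comparator by at most $\log2\cdot\Pr(\|x\|>R)\le M/R^2$. Add this to (19) and substitute the value of $R$. □

**Remark 1 (several classes).** The proof of Theorem 2 also applies to softmax regression with $k$ classes. The parameter has dimension $dk$, and (P1) holds with $G=\sqrt2R$ and $f(0)=\log k$. Over parameters of Frobenius norm at most $B$, the excess risk is at most $C(dk+BR\sqrt{dk}\log n)/n$.

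**Remark 2 (unknown norm).** Run the algorithm in parallel for $\gamma=2^j/(R^2\log^2n)$, $0\le j\le\lceil\log_2n\rceil$, and add $\pi_0$ to the resulting predictors. Combine them on $n$ further observations by the progressive mixture rule. For $N$ candidates, the expected logarithmic risk of this rule exceeds that of the best candidate by at most $\log N/(n+1)$ [15]. The excess risk is then at most
$$C\,\frac{d+R\|u\|\sqrt d\log n+\log\log n}{n}$$
for every $u$, at a cost of $O(d\log n)$ memory and time per observation. Indeed, the best $\gamma$ corresponds to $2^j=R\|u\|\log n/\sqrt d$. If this value is below $1$, take $j=0$. If it exceeds $n$, take $\pi_0$.

## 4 Comparisons with related work

### 4.1 Comparison with the work of Zha, Zhang and Cheng

Like the method of [7], ours combines momentum with an averaged residual $\bar\xi$. Our average is taken at a known anchor, and every gradient comes from a single observation. The term $M\|\theta_0-\theta^*\|^2/n$ in (1) is quadratic in the initial distance, while the corresponding term in (19) is linear.

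Our bounds contain a term $d/n$ that is absent from (1). This term cannot be avoided by a method that sees only the data, as the following standard argument shows.

Let $d\le n$, let $x$ be uniform on the coordinate vectors, and put $\epsilon=\frac14\sqrt{d/n}$. At the $j$th coordinate vector, let $y\in\{-1,1\}$ have mean $\epsilon s_j$, where $s\in\{-1,1\}^d$. Two sample laws that differ in one sign have Kullback–Leibler divergence at most $3n\epsilon^2/d=3/16$. By Pinsker's inequality, any method misidentifies each sign with probability at least $1/4$ when $s$ is uniform.

For some $s$, the expected excess square risk is therefore at least $\epsilon^2/8=d/(128n)$. A second use of Pinsker's inequality gives the same lower bound for the logistic risk.

In the least-square version of this example, $M=1$, $\sigma^2\le1$ and $\|\theta^*\|^2=d^2/(16n)$. For $d=\lfloor\sqrt n\rfloor$ and $\theta_0=0$, expression (1) is at most $2/n$, whereas every data-driven method has worst-case excess risk of order at least $n^{-1/2}$.

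### 4.2 Comparison with one-pass stochastic approximation

For logistic regression, Bach and Moulines [3, Theorem 3] prove the bound
$$\frac{\kappa_0^{3/2}\rho^3d}{n}\big(16R\|\theta_0-\theta^*\|+19\big)^4$$
for large enough $n$. Here $\kappa_0$ is a weighted kurtosis, and $\rho$ compares the input covariance with the Hessian at the optimum. These constants can be exponential in $BR$ [8]. Bound (19) contains neither, and it lowers the power of the initial distance from four to one at the same order of cost. The accelerated method of Chen, Ding and Fang [6] depends on the smallest eigenvalue of the covariance and on a condition number of the loss. Neither appears in (19).

For least squares, Varre and Flammarion [5] obtain
$$O\Big(\frac{\sigma^2d}n+\min\Big\{\frac{\tilde\kappa}{n^2},\frac1n\Big\}B^2R^2\Big),$$
assuming that the residual covariance is at most $\sigma^2$ times the input covariance. Their bound is sharper than ours when $\sigma$ and the statistical condition number $\tilde\kappa$ are small. Under (a) and (b) alone, $\tilde\kappa$ can be arbitrarily large, and their second term becomes $B^2R^2/n$. Corollary 1 accelerates this term for every such distribution.

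### 4.3 Comparison with improper estimators

The table lists distribution-free excess risk bounds for binary logistic regression with $BR\ge1$.

| Method | Excess risk | Resources |
|---|---|---|
| Averaged stochastic gradient | $O(BR/\sqrt n)$ | one pass, $O(d)$ memory |
| Sample minmax predictor [11] | $O((d+B^2R^2)/n)$ | whole sample, two fits per prediction |
| Improper second-order methods [12,13] | $\widetilde O(dBR/n)$ | order $d^2$ memory and time per step |
| Bayesian mixtures [9,10] | $\widetilde O(d/n)$ | whole sample, posterior sampling |
| Corollary 2 | $O((d+BR\sqrt d\log n)/n)$ | one pass, $O(d)$ memory and time per step |

Up to logarithms, (19) improves on [12,13] by a factor $\sqrt d$ in the term containing $BR$. It improves on [11] when $BR\gg\sqrt d\log n$, and it is never worse than [11] by more than a factor of order $\log n$. For example, at $BR=d$ these earlier bounds are of order $d^2/n$ up to logarithms, while (19) is of order $d^{3/2}\log n/n$. Bayesian mixtures keep a better dependence on $BR$, at a much higher cost.

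### 4.4 Sources of the techniques

Several ingredients are borrowed.

- Anchored gradients with a fresh batch come from streaming variance reduction [16].
- Paying for estimation error with the gain from averaging two predictors is the principle of star aggregation [17,18]. Babichev and Bach [19] studied averaged predictions for stochastic gradient descent.
- Jump processes that preserve a Gibbs law while using one observation at a time appear in sampling [20,21], as does friction matched to gradient noise [22].
- Identity (8) is an integral fluctuation relation in the sense of [23].
- Inequality (13) is a form of the classical virial identity. Restarted Hamiltonian flows are used for accelerated optimization in [24].
- The matrix in Lemma 2 is a regularized scatter matrix of Maronna's type [25].

The contribution here is the jump rule (4) and its combination with these tools. The rule changes the mean weight of each gradient by at most $1/8$, and yet it satisfies the energy bound of Lemma 1.

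## 5 Conclusion

We have shown that one pass and linear memory suffice for the distribution-free rate $O((d+BR\sqrt d\log n)/n)$ in logistic regression, and for its analogue in least-square regression. Neither strong convexity nor any condition on curvature, kurtosis or residual covariance is needed.

The bounds hold in expectation, and we have not optimized the absolute constants, which are large. The term $d/n$ is necessary, and so is an improper output in the logistic case. With only a second moment of the inputs, we obtain the slower rate $\widetilde O(n^{-2/3})$. We have not determined whether the factor $\log n$ can be removed, or whether the term $BR\sqrt d/n$ is optimal for linear memory.

## References

[1] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist. **22** (1951), 400–407.

[2] B. T. Polyak and A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim. **30** (1992), 838–855.

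[3] F. Bach and E. Moulines, *Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n)*, 2013, arXiv:1306.2119.

[4] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, *Accelerating stochastic gradient descent for least squares regression*, COLT 2018, arXiv:1704.08227.

[5] A. Varre and N. Flammarion, *Accelerated SGD for non-strongly-convex least squares*, COLT 2022, arXiv:2203.01744.

[6] Q. Chen, S. Ding, and C. Fang, *Accelerating single-pass SGD for generalized linear prediction*, 2026, arXiv:2603.01951.

[7] X. Zha, Y. Zhang, and Y. Cheng, *On stochastic accelerated gradient with convergence rate*, Open Math. **20** (2022), DOI: 10.1515/math-2022-0499.

[8] E. Hazan, T. Koren, and K. Y. Levy, *Logistic regression: Tight bounds for stochastic and online optimization*, COLT 2014, arXiv:1405.3843.

[9] D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan, *Logistic regression: The importance of being improper*, COLT 2018, arXiv:1803.09349.

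[10] F. Di Gennaro, S. Chakraborty, and N. Zhivotovskiy, *Efficient logistic regression with mixture of sigmoids*, 2026, arXiv:2604.02920.

[11] J. Mourtada and S. Gaïffas, *An improper estimator with optimal excess risk in misspecified density estimation and logistic regression*, J. Mach. Learn. Res. **23** (2022), arXiv:1912.10784.

[12] R. Jézéquel, P. Gaillard, and A. Rudi, *Efficient improper learning for online logistic regression*, COLT 2020, arXiv:2003.08109.

[13] N. Agarwal, S. Kale, and J. Zimmert, *Efficient methods for online multiclass logistic regression*, ALT 2022, arXiv:2110.03020.

[14] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer, 1981.

[15] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Math. 1851, Springer, 2004.

[16] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, *Competing with the empirical risk minimizer in a single pass*, COLT 2015, arXiv:1412.6606.

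[17] J.-Y. Audibert, *Progressive mixture rules are deviation suboptimal*, NIPS 2007.

[18] S. Vijaykumar, *Localization, convexity, and star aggregation*, NeurIPS 2021.

[19] D. Babichev and F. Bach, *Constant step size stochastic gradient descent for probabilistic modeling*, UAI 2018.

[20] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet, *The bouncy particle sampler: A nonreversible rejection-free Markov chain Monte Carlo method*, J. Amer. Statist. Assoc. **113** (2018), 855–867.

[21] J. Bierkens, P. Fearnhead, and G. Roberts, *The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data*, Ann. Statist. **47** (2019), 1288–1320.

[22] T. Chen, E. B. Fox, and C. Guestrin, *Stochastic gradient Hamiltonian Monte Carlo*, ICML 2014.

[23] U. Seifert, *Entropy production along a stochastic trajectory and an integral fluctuation theorem*, Phys. Rev. Lett. **95** (2005), 040602.

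[24] Q. Fu and A. Wibisono, *Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time*, preprint, 2025.

[25] R. A. Maronna, *Robust M-estimators of multivariate location and scatter*, Ann. Statist. **4** (1976), 51–67.
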